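\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\ff{\mathcal{F}}
\def\bb{\mathcal{B}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Polynomial Rates for the Empirical Entropy\\ and the Weak Bernoulli Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which stationary ergodic processes on a finite alphabet $A$ have a conditional empirical entropy that approaches the true entropy at a polynomial rate. For a sample of size $n$, the conditioning blocks have length at most $\theta\log n$, with $\theta<1/\log|A|$. We prove that an error bound $n^{-\delta}$, in mean or almost surely, makes the process weak Bernoulli up to a period. It is then isomorphic to the product of a Bernoulli shift and a finite rotation. No mixing, continuity or positivity is assumed. A counterexample shows that no rate slower than all powers has this consequence, and that a central limit theorem in distribution does not have it either. For ergodic processes with a positive continuous transition kernel, a polynomial rate holds exactly when the conditional entropies converge exponentially fast. For these processes and $\theta<1/(2\log|A|)$, we obtain a necessary and sufficient condition for the central limit theorem of Gabrielli, Galves and Guiol to hold with uniform integrability.
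\end{abstract}

\section{Introduction}

A statistician estimates the entropy of a source from the block frequencies of a sample of size $n$, and the error turns out to decrease like a power of $n$. What does this say about the source?

The estimator we study is the conditional empirical entropy $\hat h_{k,n}$ of one symbol given the $k$ preceding ones. It converges to the entropy $h$ for every ergodic process on an alphabet $A$, provided that $k\to\infty$ and $k\le\theta\log n$ with $\theta<1/\log|A|$ (Ornstein and Weiss \cite{OW}; see \cite{S}). All block lengths in this paper obey this upper bound.

Iosifescu \cite{I} proved a central limit theorem for empirical entropies with a fixed block length. Gabrielli, Galves and Guiol \cite{GGG} let the length grow logarithmically. They proved that $\sqrt n(\hat h_{k,n}-h)$ is asymptotically Gaussian for chains of infinite order that lose memory uniformly, at a large enough exponential rate. Concentration bounds were later obtained for Gibbs measures \cite{CM}, for kernels with summable variations \cite{CGT}, and for discontinuous kernels that admit a coupling from the past \cite{SF}. All these works assume weak dependence and deduce a rate. In the other direction, individual processes have been constructed for which entropy estimation or universal coding is arbitrarily slow \cite{AK,SW}.

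We start from the rate and deduce the weak dependence. Our main theorem says that an ergodic process with $\hat h_{k,n}\le h+n^{-\delta}$, in mean or almost surely, is weak Bernoulli up to a period. Slow convergence is therefore a property of whole isomorphism classes. It affects every finite generator of every ergodic system other than the products of a Bernoulli shift and a finite rotation. We know of no earlier result of this kind.

For ergodic chains with a positive continuous kernel we obtain a converse to the theorem of \cite{GGG}. A polynomial rate is equivalent to exponential loss of memory \emph{on average}, whatever the modulus of continuity. For $\theta<1/(2\log|A|)$, this determines exactly when the central limit theorem holds with uniform integrability.

Finally, the main theorem is sharp in two senses. Given any rate slower than all powers, we construct an ergodic process that achieves it and is not isomorphic to the product of a Bernoulli shift and a finite rotation. For the same process $\sqrt n(\hat h_{k,n}-h)$ is asymptotically Gaussian. Thus convergence in distribution cannot replace convergence in mean or almost surely.

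The closest classical criterion concerns the true conditional entropies $h_k$. The sum $\sum_k(h_k-h)$ is the mutual information between past and future. When it is finite, a theorem of Berbee \cite{Be} gives our conclusion. This criterion does not apply here, because the available inequality $\E\hat h_{k,n}\le h_k$ goes in the wrong direction. A sample can be fitted well by a Markov kernel that depends on the sample, while distant stretches of the process require different kernels.

The proof has to show that distant stretches cannot differ in this way. We first convert the rate into a family of Markov approximations attached to each past. Each family comes with an exponentially small set of words on which it fails. For two suitable pasts on one orbit, we construct arbitrarily long words that avoid both sets. A comparison of the two families along such a word shows that the two conditional laws of the future, suitably shifted, are not mutually singular. The avoidance step combines an argument on nearly stationary flows with a counting method for forbidden words that we take from combinatorics \cite{RU,Mi,Ro}.

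Section 2 contains the definitions and statements. Section 3 proves a criterion for the weak Bernoulli property, and section 4 deduces the main theorem from it. Section 5 treats chains of infinite order, and section 6 constructs the counterexample.

\section{Definitions and main results}

Let $A$ be a finite alphabet with $|A|\ge2$. Throughout, $X=(X_t)_{t\in\Z}$ is a stationary ergodic process on $A$ with law $\nu$. We write $X_s^t=(X_s,\dots,X_t)$, $\ff_t=\sigma(X_{-\infty}^t)$, and $\nu(w)=\P(X_1^l=w)$ for $w\in A^l$. The shift by $t$ steps is $T_t$. The total variation distance $\|\cdot\|$ takes values in $[0,1]$. The letter $M$ stands for finite constants whose value may change.

A \emph{history} is a sequence $x=x_{-\infty}^0$. Fix a Borel version $g(a|x)$ of $\P(X_1=a\mid X_{-\infty}^0=x)$, and put $g_t=g(\cdot|X_{-\infty}^t)$. Let $P^x$ be the law of the future $X_1^\infty$ generated by $g$ from $x$, and $E^x$ its expectation. A \emph{kernel of order $l$} assigns a probability $\Theta(\cdot|w)$ on $A$ to each $w\in A^l$. If $P$ and $P'$ are laws on $A^\N$ given by successive conditional probabilities, a step by step coupling shows that
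\begin{equation}\label{coup}
\|P-P'\|\le\sum_{t\ge0}E_P\big\|P(X_{t+1}\in\cdot\,|X_1^t)-P'(X_{t+1}\in\cdot\,|X_1^t)\big\| .
\end{equation}

The conditional entropies $h_k=H(X_{k+1}|X_1^k)$ decrease to the entropy $h$. As in \cite{GGG}, $\hat h_{k,n}$ is the same conditional entropy computed from the empirical distribution of the $(k+1)$-blocks of $X_1^n$. Equivalently,
\begin{equation}\label{mle}
\hat h_{k,n}=\min_\Theta\ \frac{-1}{n-k}\sum_{t=k}^{n-1}\log\Theta(X_{t+1}|X_{t-k+1}^t),
\end{equation}
where the minimum over kernels of order $k$ is attained at the empirical kernel. In particular $\E\hat h_{k,n}\le h_k$.

Call a sequence of positive integers $k(n)$ \emph{admissible} if
\[
\limsup_{n\to\infty}\frac{k(n)}{\log n}<\frac1{\log|A|}.
\]
We say that $X$ has a \emph{polynomial rate} if, for some admissible sequence and some $\delta>0$, at least one of the following conditions holds.
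\begin{itemize}
\item[(P1)] $\E\hat h_{k(n),n}\le h+n^{-\delta}$ for all large $n$.
\item[(P2)] With positive probability, $\hat h_{k(n),n}\le h+n^{-\delta}$ for all large $n$.
\end{itemize}
Both conditions are one-sided.

The process is \emph{weak Bernoulli} if
\[
\beta(d):=\E\big\|\P(X_d^\infty\in\cdot\,|\ff_0)-\P(X_d^\infty\in\cdot\,)\big\|\longrightarrow0 .
\]
It is \emph{weak Bernoulli up to a period} if, for some $q\ge1$, the space splits into $q$ sets that the shift permutes cyclically, and on each of them the sequence of consecutive $q$-blocks is weak Bernoulli. We use the following theorem of Berbee (\cite{Be}; see also \cite[Section 4]{Br}):
\begin{quote}
A stationary ergodic process with $\beta(d)<1$ for some $d$ is weak Bernoulli up to a period.
\end{quote}

\begin{theorem}\label{main}
A stationary ergodic process on a finite alphabet that has a polynomial rate is weak Bernoulli up to a period.

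Consequently, an invertible ergodic system is isomorphic to a finite alphabet process with a polynomial rate if and only if it is isomorphic to the product of a Bernoulli shift of finite entropy and a rotation of finitely many points. Either factor may be trivial.
\end{theorem}

\noindent{\bf Remark.} {\it Take any finite generator of an aperiodic ergodic system of zero entropy, of an ergodic system with an irrational rotation factor, or of a non-Bernoulli $K$-system such as $T,T^{-1}$ \cite{K}. By the theorem, $\limsup n^\delta(\hat h_{k(n),n}-h)=+\infty$ almost surely, for every admissible sequence and every $\delta>0$.}

\medskip
We call $X$ a \emph{chain of infinite order} if $g$ can be chosen strictly positive and continuous. Then
\[
\gamma_m:=\sup\Big\{\Big|\frac{g(a|x)}{g(a|y)}-1\Big| :\ a\in A,\ x_{-m+1}^0=y_{-m+1}^0\Big\}\longrightarrow0 .
\]
This is the setting of conditions A, B and C in \cite{GGG}, with Markov chains included. We assume nothing about the speed at which $\gamma_m$ vanishes.

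\begin{theorem}\label{chain}
Let $X$ be an ergodic chain of infinite order.

$\bullet$ It has a polynomial rate if and only if $h_k-h\le Me^{-ck}$ for some $M,c>0$ and all $k$. In that case $\beta(d)$ decreases faster than every power of $d$.

$\bullet$ If $\limsup k(n)/\log n<1/(2\log|A|)$, the following are equivalent:
\begin{itemize}
\item[(a)] $\sqrt n\,(h_{k(n)}-h)\to0$;
\item[(b)] $\sqrt n\,(\hat h_{k(n),n}-h)$ is uniformly integrable and converges in distribution to ${\cal N}(0,\sigma^2)$ for some $\sigma^2\ge0$;
\item[(c)] $\sqrt n\,(\E\hat h_{k(n),n}-h)\to0$.
\end{itemize}
When they hold, $\sigma^2=\lim n^{-1}{\bf Var}\big[\sum_{t=0}^{n-1}\log g_t(X_{t+1})\big]$.
\end{theorem}

\noindent{\bf Remark.} {\it Since $h_k-h\le\gamma_k^2$, the hypotheses of \cite[Theorem 2.1]{GGG} imply (a). Condition (a) also allows arbitrarily slow decay of $\gamma_m$. Let $A=\{0,1\}$ and $g(0|x)=q_\ell$, where $\ell$ is the number of zeros at the end of $x$ and $(q_\ell)$ is any convergent sequence in $[1/8,1/4]$. Then $h_k-h\le4^{-k}$, so (b) holds for $k(n)\sim\theta\log n$ with $1/(4\log2)<\theta<1/(2\log2)$.}

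\begin{theorem}\label{sharp}
Let $|A|=64$, $0<\theta<1/(2\log|A|)$ and $k(n)=\lfloor\theta\log n\rfloor$. Let $r_n>0$ satisfy $n^\delta r_n\to\infty$ for every $\delta>0$. There is a stationary ergodic process on $A$ with the following properties.

$\bullet$ It is not isomorphic to the product of a Bernoulli shift and a finite rotation.

$\bullet$ $|\hat h_{k(n),n}-h|=o(r_n)$, both almost surely and in mean.

$\bullet$ $\sqrt n\,(\hat h_{k(n),n}-h)$ converges in distribution to ${\cal N}(0,\sigma^2)$ with $\sigma^2>0$.
\end{theorem}

The process in Theorem \ref{sharp} has forbidden words, so it lies outside the class of Theorem \ref{chain}.

Theorem \ref{main} rests on the next criterion, which does not mention entropy. The kernels in it may depend on the history in an arbitrary way.

\begin{theorem}\label{crit}
Let $X$ be stationary and ergodic, and let $\kappa>0$. Suppose that for almost every history $x$, and all $l$ large enough depending on $x$, there is a kernel $\Theta^x_l$ of order $l$ such that
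\begin{equation}\label{star}
E^x\big\|g_{s+l}-\Theta^x_l(\cdot|X_{s+1}^{s+l})\big\|\le e^{-\kappa l}
\qquad\hbox{for all }0\le s\le e^{\kappa l}.
\end{equation}
Then $X$ is weak Bernoulli up to a period.
\end{theorem}

\section{Proof of Theorem \ref{crit}}

We may decrease $\kappa$, so we assume $\kappa=8c$ with $2c\le\log2$. Fix an integer $R\ge8c^{-1}\log|A|$. For an integer $k$ put
\[
r=Rk,\qquad B=\lfloor e^{\kappa k}\rfloor,\qquad D=e^{ck/100},\qquad\tau=\frac1{32D}.
\]
All estimates and lemmas of this section hold once $k$ exceeds a bound depending only on $c$, $R$ and $|A|$. The constants $M$ depend only on these three numbers.

If $P$ is a law on $A^\N$, then $P(w)$ is the probability that the sequence begins with $w$, $P_w$ is the conditional law of what follows $w$, and $P(v|w)=P_w(v)$. We write $w'$ for the word $w$ without its first letter.

For a history $x$ define the averaged future
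\[
\bar P=\bar P^x=\frac1B\sum_{s=0}^{B-1}P^x(X_{s+1}^\infty\in\cdot\,).
\]
It is nearly stationary: shifting it $j$ times moves it by at most $j/B$ in total variation.

Let $\Theta=(\Theta_l)_{l\ge k}$ be a family of kernels, with $\Theta_l$ of order $l$. Call the pair $(x,\Theta)$ \emph{regular} if
\begin{equation}\label{reg}
E^x\big\|g_{s+l}-\Theta_l(\cdot|X_{s+1}^{s+l})\big\|\le e^{-7cl}
\qquad(l\ge k,\ 0\le s\le B).
\end{equation}
For $w\in A^l$ with $l\ge k$, let $Q(w)$ be the law of the infinite sequence obtained by drawing $a_1$ from $\Theta_l(\cdot|w)$, then $a_2$ from $\Theta_{l+1}(\cdot|wa_1)$, and so on. It depends only on the kernels of order at least $l$. For a regular pair, (\ref{coup}) gives
\[
E^x\big\|P^{X_{-\infty}^{s+l}}-Q(X_{s+1}^{s+l})\big\|\le\sum_{m\ge l}e^{-7cm}\le e^{-6c(l+1)}
\qquad(l\ge k,\ 0\le s\le B).
\]
Use this for $(s,l)$ and for $(s+1,l-1)$, and average over $s<B$. By convexity,
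\begin{equation}\label{pred}
\sum_{w\in A^l}\bar P(w)\|\bar P_w-Q(w)\|\le e^{-6cl},\qquad
\sum_{w\in A^l}\bar P(w)\|\bar P_w-Q(w')\|\le e^{-6cl},
\end{equation}
the first for $l\ge k$ and the second for $l>k$.

A word $w$ of length $l\ge k$ is \emph{good} for $(x,\Theta)$ if $\bar P(w)>0$ and the following hold.
\begin{itemize}
\item[(G1)] $\|\bar P_w-Q(w)\|\le e^{-4cl}$. If $l>k$, also $\|\bar P_w-Q(w')\|\le e^{-4cl}$.
\item[(G2)] If $l=k$, then $\bar P(w)\ge|A|^{-2k}$.
\item[(G3)] If $l\ge k+2$ and $w=va$ with $a\in A$, then $\bar P(v')>0$ and
\[|\bar P(a|v)-\bar P(a|v')|\le e^{-2cl}\bar P(a|v').\]
\end{itemize}
A word is \emph{allowed} if all its subwords of length at least $k$ are good. Subwords always consist of consecutive letters. Let $\bb_l$ be the set of words of length $l$ that are not allowed but whose proper subwords are all allowed. A word is allowed exactly when it contains no member of any $\bb_l$. By (G1), if $w\in A^l$ and $w'$ are both good, then
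\begin{equation}\label{step}
\|\bar P_w-\bar P_{w'}\|\le2e^{-4c(l-1)}.
\end{equation}

Define a kernel of order $k$ by $p(a|u)=\bar P(a|u)$, with any choice when $\bar P(u)=0$. Let $va$ be allowed, with $|v|\ge k$, and let $u$ consist of the last $k$ letters of $v$. Applying (G3) to the suffixes of $va$ gives
\begin{equation}\label{ratio}
e^{-\eta}p(a|u)\le\bar P(a|v)\le e^{\eta}p(a|u),\qquad\hbox{where }\eta=Me^{-2ck}.
\end{equation}
Give a word $w\in A^l$ the weight
\[
W(w)=\prod_{i=k+1}^lp(w_i|w_{i-k}^{i-1}).
\]
For the Markov chain with kernel $p$, started anywhere, $W(w)$ bounds the probability of seeing $w$ at any given future position.

\begin{lemma}\label{rare}
For a regular pair, $\bar P(\bb_l)\le e^{-cl}$ for $l\ge k$, and $W(\bb_l)\le e^{-cl/2}$ for $l\ge r$.
\end{lemma}

\begin{proof}
By (\ref{pred}) and Markov's inequality, the words that violate (G1) have $\bar P$-mass at most $2e^{-2cl}$. Those that violate (G2) have mass at most $|A|^{-k}\le e^{-2ck}$.

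Let $va\in\bb_l$ with $l\ge k+2$. Then $v$ and $v'$ are good, so (\ref{step}) gives
\begin{equation}\label{one}
\sum_{a\in A}|\bar P(a|v)-\bar P(a|v')|\le Me^{-4cl}.
\end{equation}
For this $v$, the letters that violate (G3) therefore have mass at most $Me^{-2cl}$ under $\bar P(\cdot|v')$. By (\ref{one}) the same is true under $\bar P(\cdot|v)$. Altogether $\bar P(\bb_l)\le Me^{-2cl}$, which proves the first bound. A second use of (\ref{one}) gives
\[
\sum_{va\in\bb_l}\bar P(v)\bar P(a|v')\le\bar P(\bb_l)+Me^{-4cl}\le e^{-cl}.
\]
If $va\in\bb_l$, then $v$ and $v'a$ are allowed. By (G2) and (\ref{ratio}),
\[
W(va)\le|A|^{2k}e^{\eta l}\,\bar P(v)\bar P(a|v').
\]
For $l\ge r$ we have $|A|^{2k}\le e^{cl/4}$, and $\eta\le c/4$. The second bound follows.
\end{proof}

We need two more notions. A history $x$ is \emph{diffuse} if
\begin{equation}\label{diff}
\frac1B\sum_{t=r}^{r+B-1}P^x\Big\{P^{X_{-\infty}^t}(X_{t+1}^{t+r})>D\,\nu(X_{t+1}^{t+r})\Big\}\le\frac14 .
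\end{equation}
Two histories $x,y$ are \emph{close} if
\[
e^{-1/B}\bar P^y(w)\le\bar P^x(w)\le e^{1/B}\bar P^y(w)
\]
for all words $w$ of length $2r$, and hence for all shorter words.

In the next three lemmas, $(x,\Theta)$ and $(y,\tilde\Theta)$ are regular, $x$ is diffuse, and $x,y$ are close. The symbols $\bar P$, $p$ and $W$ refer to $x$. A word is \emph{common} if it is allowed for both pairs. Let $\bb_l^*$ be the union of the two sets $\bb_l$. On contexts of positive mass, the kernels $p$ of $x$ and $y$ differ by a factor at most $e^{2/B}$. Lemma \ref{rare} thus gives
\begin{equation}\label{both}
\bar P(\bb_l^*)\le4e^{-cl}\quad(k\le l\le2r),\qquad W(\bb_l^*)\le e^{-cl/3}\quad(l\ge r).
\end{equation}

We first show that the short members of the sets $\bb_l^*$ can be avoided forever at a small cost.

\begin{lemma}\label{core}
There is a nonempty set $C\subset A^r$ such that, for every $u\in C$,
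\begin{equation}\label{coreq}
\sum_{v\in C:\ uv\ {\rm common}}\bar P(uv)>\tau\bar P(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ and $V$ be the first two blocks of length $r$ of a sequence with law $\bar P$. By (\ref{both}) and near stationarity,
\[
\bar P(UV\hbox{ is not common})\le(2r)^2\big(4e^{-ck}+2r/B\big)\le\tau .
\]
Suppose that the lemma is false. Starting with $C=A^r$, we can then remove the words one at a time, each of them violating (\ref{coreq}) for the set present when it is removed. Write $v\prec u$ if $v$ is removed before $u$. Summing the violated inequalities gives
\[
\bar P(V\succeq U)\le2\tau .
\]

Put $f(u)=\sum_{v\prec u}\nu(v)\in[0,1]$. The set
\[
I_u=\{v\prec u:\ f(u)-f(v)\le1/(4D)\}
\]
is an interval of the order, and its $\nu$-mass is at most $1/(4D)$. Condition on the whole past up to the end of $U$ and use (\ref{diff}). This gives
\[
\bar P(V\in I_U)\le\frac14+D\cdot\frac1{4D}=\frac12 .
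\]
Therefore
\[
\bar E[f(U)-f(V)]\ge\frac{1/2-2\tau}{4D}-2\tau\ge\frac3{64D}.
\]
Near stationarity bounds the left side by $r/B$, which is smaller. This is a contradiction.
\end{proof}

\begin{lemma}\label{long}
There are common words of every length.
\end{lemma}

\begin{proof}
Let $U_0,U_1,\dots$ be a Markov chain on $C$ with a fixed starting point. From $u$ it moves to a word $v\in C$ with $uv$ common, with probability proportional to $\bar P(uv)$. By (\ref{coreq}) and (\ref{ratio}), this probability is at most $\tau^{-1}e^{\eta r}\le e^{cr/18}$ times the probability that the chain with kernel $p$ writes $v$ after $u$.

Let $z_n$ be the probability that $U_1\cdots U_n$ is common, with $z_0=1$. Suppose that this word is common and $U_1\cdots U_{n+1}$ is not. Then a member of some $\bb_l^*$ ends in $U_{n+1}$ and begins in some block $U_{n+1-j}$. Two adjacent blocks always form a common word, so $2\le j\le n$ and $l>(j-1)r$. Given $U_0,\dots,U_{n-j}$, the probability that such a word occurs is, by (\ref{both}), at most
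\[
e^{c(j+1)r/18}\;r\sum_{l>(j-1)r}e^{-cl/3}\le Mr\,e^{-c(j-1)r/6}\le8^{-j}.
\]
Here we used $j+1\le3(j-1)$. Since $U_1\cdots U_{n-j}$ must also be common,
\[
z_{n+1}\ge z_n-\sum_{j=2}^n8^{-j}z_{n-j}.
\]
If $z_{m+1}\ge z_m/2$ for all $m<n$, the right side is at least $z_n(1-\sum_{j\ge2}4^{-j})\ge z_n/2$. By induction $z_n>0$ for all $n$.
\end{proof}

\begin{lemma}\label{overlap}
If moreover $\Theta_l=\tilde\Theta_l$ for all large $l$, then
\[
\|\bar P^x-\bar P^y\|\le1-\tfrac12|A|^{-2k}.
\]
\end{lemma}

\begin{proof}
Take a common word $w$ so long that $Q(w)$ is the same for the two families. Let $u$ consist of its last $k$ letters. Sum (\ref{step}) over the suffixes of $w$ and apply (G1) to $w$ itself. This shows that $\bar P^x_u$ and $\bar P^y_u$ are both within $Me^{-4ck}\le1/4$ of $Q(w)$. They thus have a common part of mass at least $1/2$. By (G2), $\bar P^x(u)$ and $\bar P^y(u)$ are both at least $|A|^{-2k}$.
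\end{proof}

The bound in Lemma \ref{overlap} does not depend on the order from which the two families agree. This is what lets us compare histories that are arbitrarily far apart in time.

We now finish the proof of the theorem. The expectation over $x$ of the left side of (\ref{diff}) is
\[
\P\big\{P^{X_{-\infty}^0}(X_1^r)>D\,\nu(X_1^r)\big\}.
\]
By the theorems of Birkhoff and of Shannon, McMillan and Breiman, both $-r^{-1}\log P^{X_{-\infty}^0}(X_1^r)$ and $-r^{-1}\log\nu(X_1^r)$ tend to $h$. As $r^{-1}\log D$ is a positive constant, this probability tends to $0$ as $k\to\infty$.

We can therefore fix $k$ so that, with positive probability, the history is diffuse and satisfies (\ref{star}) for all $l\ge k$. Classify these histories by the values $\lfloor B\log\bar P^x(w)\rfloor\in\Z\cup\{-\infty\}$, $w\in A^{2r}$. There are countably many classes, so one class $G$ has $\nu(G)>0$. Any two of its members are close.

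Let $x\in G$, and let $y=xv\in G$ be obtained by appending a finite word $v$ with $P^x(v)>0$. As soon as $|v|+B\le e^{\kappa l}$, condition (\ref{star}) for $x$ implies
\[
E^y\big\|g_{s+l}-\Theta_l^x(\cdot|X_{s+1}^{s+l})\big\|\le e^{-8cl}/P^x(v)\qquad(0\le s\le B).
\]
For some $K$, the right side is at most $e^{-7cl}$ and the bound is valid for all $l\ge K$. Put $\tilde\Theta_l=\Theta^y_l$ for $l<K$ and $\tilde\Theta_l=\Theta_l^x$ for $l\ge K$. Then $(x,\Theta^x)$ and $(y,\tilde\Theta)$ are regular, and Lemma \ref{overlap} applies.

Take a typical realization with $x=X_{-\infty}^0\in G$, and put $y_t=X_{-\infty}^t$. We have $P^x(X_1^t)>0$ for all $t$. By ergodicity, $y_t$ visits $G$ with frequency $\nu(G)$, and $N^{-1}\sum_{t=1}^N\bar P^{y_t}(w)\to\nu(w)$ for every word $w$. Average Lemma \ref{overlap} over $t$, using the trivial bound $1$ when $y_t\notin G$. For every $m$, the marginals of length $m$ of $\bar P^x$ and $\nu$ are then at distance at most
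\[
1-\tfrac12\nu(G)|A|^{-2k}.
\]
Letting $m\to\infty$, we find that $\bar P^x$ is not singular with respect to the stationary law of $X_1^\infty$. The same is then true of $P^x(X_{s+1}^\infty\in\cdot\,)$ for some $s<B$. Shifting further, it is true for $s=B$. This holds for almost every $x\in G$, so $\beta(B+1)<1$. Berbee's theorem completes the proof. \qed

\section{Proof of Theorem \ref{main}}

Assume that $X$ has a polynomial rate. We shall verify (\ref{star}). Choose $\theta$ with
\[
\limsup\frac{k(n)}{\log n}<\theta<\frac1{\log|A|},
\]
and put $n_l=\lfloor e^{l/\theta}\rfloor$. For any constant $M$ and all large $l$, we have $k(n)\le l$ whenever $n_l\le n\le Mn_l$. Decrease $\delta$ so that $\theta\log|A|\le1-2\delta$. Define
\[
\phi_t=-\log g_t(X_{t+1}),\qquad S_n=\sum_{t=0}^{n-1}(\phi_t-h),
\]
so that $\E S_n=0$, and
\[
R_l(n)=\min_\Theta\sum_{t=0}^{n-1}\big\|g_t-\Theta(\cdot|X_{t-l+1}^t)\big\|^2 ,
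\]
where $\Theta$ runs over kernels of order $l$. The variable $R_l(n)$ increases with $n$ and decreases with $l$.

The first lemma uses the Hellinger affinity as in the work of Barron and Cover \cite{BC}. It does not require a polynomial rate.

\begin{lemma}\label{lik}
For $k<n$ there is a random variable $L_{k,n}$ with $\E e^{L_{k,n}}\le(n+1)^{|A|^{k+1}}$ such that
\begin{equation}\label{likeq}
R_k(n)+S_n\le(n-k)(\hat h_{k,n}-h)+S_k+k+2L_{k,n}.
\end{equation}
\end{lemma}

\begin{proof}
Probabilities $\mu,\mu'$ on $A$ satisfy $\sum_a\sqrt{\mu(a)\mu'(a)}\le\exp(-\|\mu-\mu'\|^2/2)$. By successive conditioning, for each fixed kernel $\Theta$ the variable
\[
\Pi_\Theta=\prod_{t=k}^{n-1}\left(\frac{\Theta(X_{t+1}|X_{t-k+1}^t)}{g_t(X_{t+1})}\right)^{1/2}
\exp\Big(\tfrac12\big\|g_t-\Theta(\cdot|X_{t-k+1}^t)\big\|^2\Big)
\]
has mean at most $1$. Take the empirical kernel $\hat\Theta$ to be uniform on unseen contexts. It then has at most $(n+1)^{|A|^{k+1}}$ possible values. So $L_{k,n}=\log\Pi_{\hat\Theta}$ obeys the stated bound. By (\ref{mle}),
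\[
2L_{k,n}\ge-(n-k)(\hat h_{k,n}-h)+S_n-S_k+R_k(n)-k.\qedhere
\]
\end{proof}

\begin{lemma}\label{fit}
With positive probability, $R_l(n_l)\le n_l^{1-\delta/2}$ for all large $l$.
\end{lemma}

\begin{proof}
For large $n$ we have $|A|^{k(n)}\le n^{1-2\delta}$. Jensen's inequality gives $\E L_{k(n),n}\le n^{1-\delta}$. Markov's inequality and the Borel--Cantelli lemma give $L_{k(n),n}\le n^{1-\delta}$ eventually, almost surely.

Under (P1), take expectations in (\ref{likeq}). We obtain $\E R_l(n_l)\le Mn_l^{1-\delta}$, and the Borel--Cantelli lemma concludes.

Under (P2), note that $S_{k(n)}=O(\log n)$ almost surely. Hence for some $n_0$ the event
\[
F=\{R_{k(n)}(n)+S_n\le4n^{1-\delta}\hbox{ for all }n\ge n_0\}
\]
has positive probability. Let $\tau_m$ be the $m$-th return time of the shift to $F$. Kac's formula gives $\E[\tau_m|F]=m/\P(F)$ and $\E[S_{\tau_m}|F]=0$. For $m\ge n_0$ it follows that
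\[
\E\big[R_{k(\tau_m)}(\tau_m)\,\big|\,F\big]\le4\,\E[\tau_m^{1-\delta}|F]\le Mm^{1-\delta}.
\]
Take $m=n_l$. Almost surely on $F$, for large $l$, we have $R_{k(\tau_m)}(\tau_m)\le m^{1-\delta/2}$. We also have $m\le\tau_m\le2m/\P(F)$, and so $k(\tau_m)\le l$. Monotonicity gives $R_l(n_l)\le R_{k(\tau_m)}(\tau_m)$.
\end{proof}

The kernel that attains $R_l(n_l)$ depends on the future. The next lemma replaces it by one that depends only on the past.

\begin{lemma}\label{past}
The hypothesis of Theorem \ref{crit} holds for some $\kappa>0$.
\end{lemma}

\begin{proof}
Given $l$ and $t$, let $t^*$ be the largest $s<t$ with $X_{s-l+1}^s=X_{t-l+1}^t$. It exists almost surely, by recurrence. Put
\[
d_t^l=\|g_t-g_{t^*}\|.
\]
This sequence is stationary in $t$ and adapted to $(\ff_t)$. The map $t\mapsto t^*$ is injective, and at most $|A|^l$ times $t\ge0$ have $t^*<0$. By the triangle and Cauchy--Schwarz inequalities,
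\[
\sum_{t=0}^{n-1}d_t^l\le2\sqrt{nR_l(n)}+|A|^l .
\]
By Lemma \ref{fit} there are $l_0$ and $b\in(0,1/(2\theta))$ such that the event
\[
F'=\Big\{\sum_{t=0}^{n_l-1}d_t^l\le n_le^{-bl}\hbox{ for all }l\ge l_0\Big\}
\]
has positive probability.

Put $m_l=\lfloor n_l/2\rfloor$. By the ergodic theorem, almost surely and for all large $l$, the orbit visits $F'$ at some time in $(-n_l,-m_l]$. Hence the events
\[
J_l=\Big\{\sum_{t=-m_l}^0d_t^l\le n_le^{-bl}\Big\}\in\ff_0
\]
almost surely occur for all large $l$.

Let $\kappa=b/3$ and $N=\lceil e^{\kappa l}\rceil+l$. We claim that
\[
\sum_{s=1}^{m_l}{\bf 1}_{J_l}(T_sX)\sum_{t=s+1}^{s+N}d_t^l\le N\big(n_le^{-bl}+N\big).
\]
Indeed, let $s_0$ be the largest $s\le m_l$ whose indicator equals $1$. The left side is at most $N\sum_{t=1}^{s_0+N}d_t^l$. The terms with $t\le s_0$ sum to at most $n_le^{-bl}$, and each remaining term is at most $1$. Taking expectations and dividing by $m_l$,
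\[
\E\Big[{\bf 1}_{J_l}\sum_{t=1}^Nd_t^l\Big]\le Me^{-2\kappa l}.
\]
Since $J_l\in\ff_0$, Markov's inequality and the Borel--Cantelli lemma give
\[
E^x\Big[\sum_{t=1}^Nd_t^l\Big]\le e^{-\kappa l}
\]
for almost every $x$ and all large $l$.

Define $\Theta_l^x(\cdot|w)=g(\cdot|x_{-\infty}^s)$, where $s\le0$ is the last time with $x_{s-l+1}^s=w$. Make any choice if there is no such time. For $1\le t\le N$, iterate $t\mapsto t^*$ until the time becomes nonpositive. The triangle inequality gives
\[
\big\|g_t-\Theta_l^x(\cdot|X_{t-l+1}^t)\big\|\le\sum_{i=1}^Nd_i^l ,
\]
and (\ref{star}) follows.
\end{proof}

Lemma \ref{past} and Theorem \ref{crit} prove the first assertion of Theorem \ref{main}.

Let $q$ be the period. On one of the $q$ cyclic sets, $T_q$ is weak Bernoulli with entropy $qh$. By the theorems of Friedman and Ornstein \cite{FO} and Ornstein \cite{O}, it is isomorphic to the $q$-th power of a Bernoulli shift of entropy $h$. Our system is the tower of constant height $q$ over this map. So is the product of that Bernoulli shift with the rotation of $q$ points, and the two are isomorphic.

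Conversely, such a product is generated by a finite Markov chain. This chain satisfies (P1), because $\E\hat h_{k,n}\le h_k=h$ for $k\ge1$. \qed

\section{Proof of Theorem \ref{chain}}

We use the positive continuous version of $g$, and put $g_*=\min g>0$. Let $\Delta_l=h_l-h$, and let $g^{(l)}=\E[g_0|X_{-l+1}^0]$ be the true kernel of order $l$. Pinsker's inequality and the bound $g\ge g_*$ give
\begin{equation}\label{pinsker}
\E\|g_0-g^{(l)}\|^2\le\Delta_l\le M\,\E\|g_0-g^{(l)}\| .
\end{equation}
Put $\Lambda_l=\prod_{i=0}^{l-1}(1+\gamma_i)=e^{o(l)}$. For all histories $x,y$ and $w\in A^l$ we have $P^y(w)\le\Lambda_lP^x(w)$. Consequently
\begin{equation}\label{dist}
\nu(w)\le\Lambda_lP^x(w).
\end{equation}

\begin{lemma}\label{nec}
$X$ has a polynomial rate if and only if $\Delta_l$ decreases exponentially fast.
\end{lemma}

\begin{proof}
Exponential decrease gives (P1), because $\E\hat h_{k,n}\le h_k$.

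Conversely, Lemma \ref{past} provides one history $x$ that satisfies (\ref{star}) for all large $l$. Keep it fixed and put $\psi_l=\Theta_l^x(\cdot|X_{-l+1}^0)$. Apply (\ref{star}) to $(s,l)=(1,l)$ and to $(0,l+1)$, and pass from $P^x$ to $\nu$ by (\ref{dist}). This gives
\[
\E\|\psi_{l+1}-\psi_l\|\le2\Lambda_{l+1}e^{-\kappa l}.
\]
In the same way, $\E\|\psi_l-g_0\|\le\gamma_l+\Lambda_le^{-\kappa l}\to0$. Summing the first bound yields $\E\|g_0-\psi_l\|\le Me^{-\kappa l/2}$. Finally $\E\|g_0-g^{(l)}\|\le2\E\|g_0-\psi_l\|$, and (\ref{pinsker}) concludes.
\end{proof}

\begin{lemma}\label{mix}
If $\Delta_l\le Me^{-cl}$, then $\beta(d)=O(d^{-q})$ for every $q$.
\end{lemma}

\begin{proof}
Starting from the history, draw $X_1,\dots,X_{d-1}$ with the kernel $g^{(l)}$. Then draw $X_{d+i}$ with $g^{(l+i)}$ for each $i\ge0$. By (\ref{coup}) and (\ref{pinsker}), the expected distance between this law and the true conditional law is at most $Mde^{-cl/2}$.

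In the modified process, $X_d^\infty$ would have the stationary law if $X_{d-l}^{d-1}$ had it. The Markov chain with kernel $g^{(l)}$ preserves the marginal of $\nu$ of length $l$. Its $l$-step transition probabilities from any two states differ by a factor at most $\Lambda_l$. Doeblin's bound therefore gives
\[
\beta(d)\le Mde^{-cl/2}+(1-\Lambda_l^{-1})^{\lfloor(d-1)/l\rfloor}.
\]
Take $l=\lceil2c^{-1}(q+1)\log d\rceil$, for which $\Lambda_l=d^{o(1)}$.
\end{proof}

These lemmas prove the first part of the theorem. For the second part, (b) clearly implies (c). Each of (a) and (c) implies that $\Delta_l$ decreases exponentially: (a) because $\Delta_l$ is monotone and $k(n)=O(\log n)$, and (c) by Lemma \ref{nec}. We may thus assume $\Delta_l\le Me^{-cl}$, and we must show that (c) implies (a) and that (a) implies (b).

Write $k=k(n)$ and $\phi^{(k)}=-\log g^{(k)}(X_1)$. We follow the decomposition of \cite{GGG}:
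\begin{equation}\label{dec}
\hat h_{k,n}=\frac1{n-k}\sum_{t=k}^{n-1}T_t\phi^{(k)}-K_n,\qquad
0\le K_n\le\sum_{w\in A^{k+1}}\frac{(\hat\nu(w)-\nu(w))^2}{\nu(w)} .
\end{equation}
Here $\hat\nu$ is the empirical distribution of $(k+1)$-blocks. The term $K_n$ is its conditional relative entropy with respect to $\nu$, which is at most the full relative entropy.

For $w\in A^{k+1}$, the ratio $|{\bf Cov}({\bf 1}_w,T_d{\bf 1}_w)|/\nu(w)$ is at most $1$. For $d>k$ it is also at most $g_*^{-k-1}\beta(d-k)$. Use the first bound for $d\le n^\epsilon$ and the second for $d>n^\epsilon$. Since $g_*^{-k}$ grows at most polynomially in $n$, Lemma \ref{mix} gives
\[
\E K_n\le M|A|^kn^{\epsilon-1}=o(n^{-1/2})
\]
for small $\epsilon$. Hence $\sqrt n(\E\hat h_{k,n}-h)=\sqrt n\,\Delta_k+o(1)$, and (c) implies (a).

The functions $\phi_0$ and $\phi^{(m)}$ are uniformly bounded, and $\|\phi_0-\phi^{(m)}\|_{L^2}\le M\Delta_m^{1/2}$ by (\ref{pinsker}). So each $f\in\{\phi_0,\phi^{(1)},\phi^{(2)},\dots\}$ is within $Me^{-cm/2}$ in $L^2$ of a uniformly bounded function of $X_{-m+1}^1$. Taking $m=\lfloor d/2\rfloor$, we get, uniformly in $f$ and $d\ge2$,
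\begin{equation}\label{proj}
\big\|\E[T_df|\ff_1]-\E f\big\|_{L^2}\le Me^{-cm/2}+M\beta(m)^{1/2}\le Md^{-2}.
\end{equation}
For an adapted, square integrable function of an ergodic process, summability of these norms implies the central limit theorem with convergence of variances (Gordin \cite{G}). Thus $S_n/\sqrt n$ converges in distribution to ${\cal N}(0,\sigma^2)$ and $\E S_n^2/n\to\sigma^2$. The bound (\ref{proj}) also gives
\[
{\bf Var}\Big[\sum_{t=k}^{n-1}T_t(\phi^{(k)}-\phi_0)\Big]\le Mn\|\phi^{(k)}-\phi_0\|_{L^2}\le Mn\Delta_k^{1/2}.
\]
Under (a), this and (\ref{dec}) show that $\sqrt n(\hat h_{k,n}-h)-S_n/\sqrt n\to0$ in $L^1$. This proves (b). \qed

\section{Proof of Theorem \ref{sharp}}

We build a hierarchy of hidden variables in which each level selects the speed of the level below. The use of very different speeds to keep patterns apart goes back to Feldman \cite{F}. Here the variables change at random times, and they are displayed much more often than they change. This makes the process easy to predict.

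Put $N_k=\lceil e^{(k+1)/\theta}\rceil$, so that $k(n)=k$ implies $N_k/M\le n\le N_k$. Let
\[
\rho_k=k^{-4}\min\{1,r_1,\dots,r_{N_k}\}^2 .
\]
This sequence decreases, and $e^{\epsilon k}\rho_k\to\infty$ for every $\epsilon>0$. Let $(Y_t)$ be independent coin tosses with
\[
\P(Y_t=1)=p:=e^{-2/\theta}<1/2,\qquad\P(Y_t=0)=1-p.
\]
Put $m_j=2^{j+3}$ and $s_j=m_1+\dots+m_j$.

Number the pairs $(j,b)$, with $j\ge1$ and $1\le b\le m_{j+1}$, as $i=1,2,\dots$ in lexicographic order. We call $i=(j,b)$ a \emph{switch} of level $j$. It has three integer parameters $L_i,K_i,w_i$. Its \emph{signals} are the words
\[
1^{L_i}\,0^a\,1\,0^{m_j+1-a},\qquad a=1,\dots,m_j .
\]
Let $\zeta_t^i=\zeta_t^{j,b}$ be the label $a$ of the last signal in $Y_{t-K_i+1}^t$. If there is none, we call the switch \emph{idle} and set $\zeta_t^i=1$. For fixed $L_i$, the probability $\epsilon_i$ of being idle decreases exponentially in $K_i$.

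The signals of a switch are equally likely and cannot overlap. The value $\zeta^i$ changes only when a signal enters or leaves the window. Hence
\begin{equation}\label{sw}
\P(\zeta_t^i=a)\le1/m_j+\epsilon_i,\qquad\P(\zeta_t^i\ne\zeta_{t-1}^i)\le2m_jp^{L_i}.
\end{equation}
Divide the positive integers into consecutive intervals of length $w_i$. Call such an interval, and each time in it, \emph{$i$-exceptional} if some value of $\zeta^i$ occupies more than a fraction $2/m_j$ of it, or if some switch $i'>i$ changes in it.

Choose $L_1<K_1<w_1<L_2<\cdots$ successively so that the following hold.
\begin{itemize}
\item[(C1)] $L_i\ge6(m_j+2)$. For every $k>L_i$, the probability that $\lfloor k/8\rfloor$ tosses do not contain $01^{s_j}$ is at most $\rho_k$.
\item[(C2)] $K_i\epsilon_i\le\rho_{K_i}$ and $\epsilon_i\le1/(2m_j)$.
\item[(C3)] $w_i$ divides $w_{i+1}$, and an interval is $i$-exceptional with probability at most $2^{-i}/100$.
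\end{itemize}
The first two conditions can be met because $\rho_k$ decreases subexponentially. For (C3), use the law of large numbers to choose $w_i$, and then (\ref{sw}) to choose $L_{i+1}$.

We next construct a stationary ergodic process $(Y_t,\xi_t^1,\xi_t^2,\dots)$, with $1\le\xi_t^j\le m_j$, such that:
\begin{itemize}
\item[(E1)] $\xi_t^j=\zeta_t^{j,b}$, where $b=\xi_t^{j+1}$;
\item[(E2)] $\xi^j$ changes only when some switch of level at least $j$ changes;
\item[(E3)] $Y_t$ is independent of the whole process before time $t$.
\end{itemize}
Set $\xi^j\equiv1$ for $j>J$, define the lower levels by (E1), and take a weak limit point as $J\to\infty$. The limit is stationary and satisfies (E1) and (E3). By (\ref{sw}), the probabilities $\P(\xi_t^j\ne\xi_{t-1}^j)$ have a bound that is summable in $j$ and uniform in $J$. In the limit, therefore, only finitely many levels change at any given time, and (E2) follows from (E1). Almost every ergodic component keeps these properties and the law of $Y$. For (E3), this is because invariant events are measurable with respect to the past. We fix such a component.

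List the pairs $(j,a)$, with $j\ge1$ and $1\le a\le m_j$, in lexicographic order. Let $\ell_t$ be the number of consecutive ones of $Y$ that end at time $t$. If $\ell_t=0$, put $Z_t=0$. Otherwise put $Z_t={\bf 1}(\xi_t^j=a)$, where $(j,a)$ is the pair in position $\ell_t$. An occurrence of $01^{s_j}$ thus displays the value of $\xi^j$, provided that this value stays constant during the run. Our process is
\[
X_t=(Y_t,\xi_t^1,Z_t).
\]
It is stationary and ergodic, on an alphabet of $2\cdot16\cdot2=64$ letters.

\begin{lemma}\label{nonb}
We have $\max_a\P(\xi_0^j=a)\to0$ as $j\to\infty$. The process $X$ is not isomorphic to the product of a Bernoulli shift and a finite rotation.
\end{lemma}

\begin{proof}
Fix $J\ge2$, let $i^*$ be the last switch of level $J-1$, and put $n=w_{i^*}$. For $i\le i^*$, let $e_i$ be the fraction of $i$-exceptional times in $[1,n]$. Then $\E e_i\le2^{-i}/100$.

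Let $j<J$. Consider the times $t$ that are not $i$-exceptional for $i=(j,\xi_t^{j+1})$. By (E2), they form a disjoint union of intervals on which $\xi^{j+1}$ is constant and $\xi^j=\zeta^i$. Taking expectations, $\P(\xi_0^j=a)\le2/m_j+2^{-j}$. This proves the first assertion.

Call a realization \emph{tame} if $\sum_{i\le i^*}e_i\le1/8$. This has probability at least $0.9$, and it forces $\xi^J$ to be constant on $[1,n]$. Take two tame realizations $\xi,\tilde\xi$ with $\xi^J_1\ne\tilde\xi^J_1$. Let $\alpha_j$ be the fraction of times in $[1,n]$ with $\xi_t^j=\tilde\xi_t^j$, so that $\alpha_J=0$.

Suppose that $b=\xi_t^{j+1}<\tilde\xi_t^{j+1}$, and that $t$ is not $(j,b)$-exceptional in either realization. On the corresponding interval, $\xi^{j+1}$, $\tilde\xi^{j+1}$ and $\tilde\xi^j$ are constant, while $\xi^j$ spends at most a fraction $2/m_j$ of the time at each value. The case $\xi_t^{j+1}>\tilde\xi_t^{j+1}$ is symmetric. Any two intervals that arise in this way are equal or disjoint. Hence
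\[
\alpha_j\le\alpha_{j+1}+\frac2{m_j}+\sum_{i\ {\rm of\ level}\ j}(e_i+\tilde e_i).
\]
Summing gives $\alpha_1\le1/4+1/4$. The two samples $X_1^n$ are therefore at normalized Hamming distance at least $1/2$.

Suppose now that $X$ is isomorphic to the product of an i.i.d.\ sequence $(U_t)$ and a rotation of $q$ points. There is a stationary coding $X'_t$, depending only on $U_{t-m}^{t+m}$ and the phase of the rotation, with $\P(X_t\ne X'_t)\le1/100$. Let $\Gamma$ be the event that the realization is tame and that $X,X'$ are at normalized Hamming distance at most $1/8$ on $[1,n]$. Then $\P(\Gamma)\ge0.8$. Condition on a phase for which this bound still holds.

For large $J$, the first assertion lets us divide the values of $\xi_1^J$ into two groups that split $\Gamma$ into events $\Gamma_1,\Gamma_2$, each of conditional probability at least $1/3$. Let $\Psi$ be the normalized Hamming distance from $(X'_1,\dots,X'_n)$ to the set of its values on $\Gamma_1$. Then $\Psi=0$ on $\Gamma_1$ and $\Psi\ge1/4$ on $\Gamma_2$. However, changing one $U_t$ changes $\Psi$ by at most $(2m+1)/n$. By the Efron--Stein inequality, the conditional variance of $\Psi$ is $O(1/n)$. This is a contradiction for large $J$.
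\end{proof}

\begin{lemma}\label{guess}
For large $k$ there is a random function $F_k:A^k\times\{0,1\}\to A$ such that
\[
V_k=\#\{k<t\le N_k:\ X_t\ne F_k(X_{t-k}^{t-1},Y_t)\}
\]
satisfies $\E V_k\le3\rho_kN_k$ and $\P(V_k=0)\to1$.
\end{lemma}

\begin{proof}
Call a switch \emph{dormant} if $L_i\ge3k/4$. Let $\Omega_k$ be the event that, during $[1,N_k]$, no dormant switch changes and $Y$ has no run of $k$ ones. By (\ref{sw}) and the choice of $p$,
\[
\P(\Omega_k^c)\le N_k\Big(p^k+\sum_{L\ge3k/4}2Lp^L\Big)\le Mke^{-k/(2\theta)}\le\rho_k .
\]
Let $i=(j,b)$ be the last switch that is not dormant. We work on $\Omega_k$. There the dormant switches and the variables $\xi^{j'}$, $j'>j$, are constant on $[1,N_k]$. We let $F_k$ depend on these constants.

Each switch $i'<i$ has $K_{i'}<k$, so its value at time $t$ is a function of $Y_{t-k}^t$. The same is true of $\ell_t$. By (E1), $X_t$ is then determined by the constants, $Y_{t-k}^t$ and $\xi_t^j$. If $\xi^{j+1}\ne b$, or if $K_i\le k$, then $\xi_t^j$ is also determined by the constants and $Y_{t-k}^t$. In these cases we choose $F_k$ so that $V_k=0$. Since $j\to\infty$ with $k$, Lemma \ref{nonb} gives $\P(V_k=0)\to1$.

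In the remaining case $\xi^j=\zeta^i$ and $k<K_i$. We guess $\xi_t^j$ as follows. Find the word $01^{s_j}$ among the $\lfloor k/8\rfloor$ tosses before time $t$, and read $\xi^j$ from the accompanying values of $Z$. Then update this value with the signals of $i$ completed since. These signals are visible in $Y_{t-k}^t$, because their length is less than $7k/8$.

As long as the switch is not idle, it changes only at the end of a signal, and so never during a run of ones. The guess is therefore right unless $01^{s_j}$ is missing or the switch is idle at some time in $[t-k,t]$. These two events depend only on $Y$. By (C1) and (C2), their probabilities are at most $\rho_k$ and $(k+1)\epsilon_i\le\rho_{K_i}\le\rho_k$. Adding the contribution of $\Omega_k^c$ gives the bound on $\E V_k$.
\end{proof}

We can now conclude. Let $k=k(n)$. By the chain rule, $\hat h_{k,n}=\hat h'+\hat h''$, where $\hat h'$ is the empirical conditional entropy of $Y_t$ given $X_{t-k}^{t-1}$, and $\hat h''$ is that of $X_t$ given $(X_{t-k}^{t-1},Y_t)$.

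Fano's inequality, applied to the empirical distribution, gives
\[
0\le\hat h''\le M(V_k/N_k)^{1/2}.
\]
By Lemma \ref{guess}, $\E\hat h''\le Mk^{-2}r_n$ and $\P(\hat h''=0)\to1$. By the Borel--Cantelli lemma, almost surely $V_k/N_k\le k^2\rho_k$ for large $k$, and then $\hat h''\le Mr_n/k$.

Let $\pi$ be the law of $Y_0$, and put $I_n=-(n-k)^{-1}\sum_{t=k+1}^n\log\pi(Y_t)$. Then $\exp\{(n-k)(I_n-\hat h')\}$ is the likelihood ratio of the empirical kernel to $\pi$, and it is at least $1$. By (E3), the corresponding ratio for a fixed kernel has mean $1$. Counting empirical kernels as in Lemma \ref{lik},
\[
\E\exp\{(n-k)(I_n-\hat h')\}\le(n+1)^{|A|^{k+1}}.
\]
Since $\theta\log|A|<1/2$, it follows that $I_n-\hat h'=o(n^{-1/2})$, almost surely and in mean.

Thus $\E\hat h_{k,n}$ tends to the entropy $H(\pi)$. Taking expectations in (\ref{likeq}) shows that $h\le H(\pi)$. As $Y$ is a factor of $X$, we have $h=H(\pi)$. Finally, $I_n$ is an average of bounded i.i.d.\ variables with mean $h$ and variance
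\[
\sigma^2=p(1-p)\log^2\frac{1-p}{p}>0 .
\]
So $I_n-h=o(n^{-1/3})$ almost surely and in mean, and $\sqrt n(I_n-h)$ converges in distribution to ${\cal N}(0,\sigma^2)$. With the bounds on $\hat h'$ and $\hat h''$, this proves the last two assertions of the theorem. The first is contained in Lemma \ref{nonb}. \qed

\end{document}
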